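\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that Online Prediction\\ Implies Private Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bun, Livni, and Moran (FOCS 2020) that a class of
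Littlestone dimension $d$ has an $(\eps,\delta)$-differentially-private PAC learner using
$O_d(\log(1/\beta\delta)/\alpha\eps)$ examples. The proof takes about two pages and invokes no
outside theorem. The hidden constant is $O(d^2\log d)$.

The main observation is that a regularized empirical error, built from majority votes as in the
work of Moran and Yan (2026), has at most $(d+1)^{d+1}$ near-minimizers on every sample.
Privacy and generalization each follow from this count in one paragraph.
\end{abstract}

\section{Introduction}

This paper gives an elementary explanation of why online-learnable classes can be learned privately.

\paragraph{Private Learning and Online Learning.}
A learner is \emph{differentially private}~\cite{DMNS06,KLNRS11} if no single training example has
much influence on the distribution of its output. An \emph{online} learner predicts the labels of
an adversarial sequence, one at a time, and it can do so with sublinear regret exactly when the
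class has finite \emph{Littlestone dimension}~\cite{Lit88,BPS09}. Alon, Livni, Malliaris, and
Moran~\cite{ALMM19} showed that private PAC learning also requires finite Littlestone dimension.
Bun, Livni, and Moran~\cite{BLM20} showed that it suffices. Their theorem is our subject.

\paragraph{Earlier Proofs.}
The original proof runs an optimal online learner in recursive random tournaments to obtain a
``globally stable'' learner, which is then made private by a histogram step and a selection step.
Its sample complexity is doubly exponential in the Littlestone dimension $d$. By decomposing
classes into irreducible pieces, Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21} lowered this
to $\tilde O(d^6)$, and Lyu~\cite{Lyu26} to $\tilde O(d^5)$. Two recent papers characterize the
private sample complexity of each individual class, treating accuracy and confidence as
constants~\cite{DS26b,YDL26}.

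The closest work, and the most direct earlier proof we know, is by Moran and Yan~\cite{MY26}, who
reach $O(d\log d)$. They assign a rank to hypotheses and add a bonus for rank to the score of the
exponential mechanism. They show that hypotheses of higher rank form a class of smaller dimension,
that every large family has a subfamily with an overwhelming majority at each point, and that such
a majority vote raises the rank. We use all of these ideas. Their proof then continues with
\begin{itemize}
\item[(i)] a small witness set for each hypothesis;
\item[(ii)] a candidate set, selected rank by rank inside each version space of the sample;
\item[(iii)] maps between the candidate sets of neighboring samples, bounds on their preimages,
and a privacy theorem for mechanisms equipped with such maps; and
\item[(iv)] the Sauer--Shelah lemma and a VC generalization bound.
\end{itemize}

\paragraph{Few Near-Minimizers.}
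We show that the theorem of~\cite{BLM20} needs none of (i)--(iv). Once the bonus is large enough
and mistakes are slightly discounted by rank, only boundedly many hypotheses can be close to
optimal: if there were more, a majority vote of some of them would beat the optimum. So there is no
candidate set to construct, and the learner just samples a near-minimizer. The same count also
takes the place of uniform convergence. As a further shortcut we \emph{define} rank by repeated
majority votes, so that there is nothing to prove about majorities raising it.

\paragraph{Organization.}
Section~\ref{sec:results} states the result, Section~\ref{sec:overview} explains the idea and
credits the remaining ingredients, and Section~\ref{sec:prelim} fixes notation. The whole proof is
in Sections~\ref{sec:few}--\ref{sec:wrap}. Section~\ref{sec:conc} lists two questions.

\subsection{Main Result}\label{sec:results}

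\begin{theorem}[Private Learning from Finite Littlestone Dimension]\label{thm:main}
Suppose that $\cH\subseteq\{\pm1\}^X$ is nonempty and $\Ldim(\cH)\le d$ for an integer $d\ge1$.
For all $\eps,\delta\in(0,1)$ and $\alpha,\beta\in(0,1/2)$ there is an
$(\eps,\delta)$-differentially-private algorithm $\cA$ taking
\[
n=O\left(\frac{d^2\log(d+1)+d\log(1/\beta\delta)}{\alpha\eps}\right)
 =O_d\left(\frac{\log(1/\beta\delta)}{\alpha\eps}\right)
\]
examples such that $\Pr[\loss_\cD(\cA(S))\le\alpha]\ge1-\beta$ whenever $\cD$ is realizable by
$\cH$ and $S\sim\cD^n$.
\end{theorem}

This is Theorem~1 of~\cite{BLM20} with a polynomial dependence on $d$ in place of a doubly
exponential one.\footnote{The numerator in~\cite{BLM20} is displayed as
$2^{\tilde O(2^d)}+\log(1/\beta\delta)$ and abbreviated to $O_d(\log(1/\beta\delta))$; the
derivation there gives the product of the two terms. The coefficient of $\log(1/\delta)$ has to be
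read as depending on $d$. Appendix~\ref{app:lower} shows that it must be $\Omega(d)$, which
Theorem~\ref{thm:main} matches.}
As there, the domain and the class may be infinite, the learner may be improper, and privacy holds
on all inputs, realizable or not. The equivalence of private and online learnability follows by
combining Theorem~\ref{thm:main} with the converse in~\cite{ALMM19}.

For comparison, the bound of~\cite{MY26} is
$O\bigl((d\log\frac{d}{\alpha\eps\delta}+\log\frac1\beta)/\alpha\eps\bigr)$. Their longer argument
thus saves up to a factor of $d$ over ours. On the other hand, their bound contains a factor
$\log(1/\alpha\eps)$, which is absent from~\cite{BLM20} and from Theorem~\ref{thm:main}.

\section{Proof Overview}\label{sec:overview}

\subsection{Step 1: Finite Littlestone Dimension $\implies$ Few Near-Minimizers}

Take the class of point functions on an infinite domain, and a sample whose labels are all $-1$.
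Infinitely many hypotheses fit it perfectly. But at each point nearly all of them agree, and their
majority vote, the constant $-1$, fits the sample just as well. If we admit this new hypothesis and
give it a bonus, then the point functions are no longer close to optimal.

In general we add all such near-unanimous votes to $\cH$, then the near-unanimous votes of these,
and so on. Each round produces a class of smaller Littlestone dimension, so there are at most $d$
rounds. Each round also earns one bonus. Any large set of hypotheses from one round has a subset
with a near-unanimous vote, and this vote is a full bonus better than one of its voters. Hence a
large set cannot lie entirely within one bonus of the optimum.

Families with a near-unanimous vote are the \emph{good sets} of Malliaris and Shelah~\cite{MS14},
and Lemma~\ref{lem:exists} is their splitting argument. Repeatedly adding such votes to a class was
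studied in~\cite{MMM25}. Lemmas~\ref{lem:exists} and~\ref{lem:drop} have direct counterparts
in~\cite{MY26}, and error thresholds that change by a factor $1-\Theta(1/d)$ per level appear
in~\cite{Lyu26}.

\subsection{Step 2: Few Near-Minimizers $\implies$ Private Learning}

We run the exponential mechanism~\cite{MT07} on the hypotheses within half a bonus of the optimum.
When one example changes, the hypotheses that enter or leave this list are few and have tiny
weight, so they can be charged to $\delta$. This is a familiar principle in private
selection~\cite{BNS13,CHS14}.

For generalization we append $k$ fresh examples to the sample. A listed hypothesis remains a
near-minimizer, and if its loss exceeds $\alpha$ it errs on all $k$ with probability at least
$\alpha^k$. But the longer sample has few near-minimizers, each with few mistakes, so by symmetry
this event is much rarer than $\alpha^k$. This is a higher-moment form of the leave-one-out
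argument~\cite{HLW94}. Similar reasoning is used for sample compression in~\cite{Zhi17}, and a
related argument for private learning appears in~\cite{DS26b}.

\section{Preliminaries}\label{sec:prelim}

\subsection{PAC Learning}
A \emph{hypothesis} is any function $h:X\to\{\pm1\}$, and a \emph{sample} is a finite sequence in
$X\times\{\pm1\}$. We write $S\circ T$ for concatenation, $\err_S(h)$ for the \emph{number} of
entries $(x,y)$ of $S$ with $h(x)\ne y$, and $\loss_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\neq y]$.
We call $S$ (respectively $\cD$) \emph{realizable} if some $h\in\cH$ has $\err_S(h)=0$
(respectively $\loss_\cD(h)=0$). We make the customary assumption that the events considered are
measurable. Every hypothesis we use is a Boolean combination of finitely many members of $\cH$.

\subsection{Littlestone Dimension}
Label the internal nodes of a complete binary tree by points of $X$, and the two edges below each
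such node by $-1$ and $+1$. A root-to-leaf path then spells out a sample. A class \emph{shatters}
the tree if, for each path, some member of the class makes no mistake on this sample. The largest
depth of a shattered tree is the \emph{Littlestone dimension}, $\Ldim$. The tree of depth $0$ is
shattered exactly by the nonempty classes, and we set $\Ldim(\emptyset)=-1$.

\subsection{Differential Privacy}
Two samples of the same length are \emph{neighbors} if they differ in one entry. An algorithm $\cA$
is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\cA(S)\in E]\le e^\eps\Pr[\cA(S')\in E]+\delta$ for all neighbors $S,S'$ and all sets $E$ of
outputs.

\section{Littlestone Classes Have Few Near-Minimizers}\label{sec:few}

\subsection{Theorem Statement}

From now on $\cH$ and $d$ are as in Theorem~\ref{thm:main}, and $N=(d+1)^{d+1}$.

\begin{theorem}\label{thm:few}
For every integer $k\ge1$ there are a set $\cU$ of hypotheses and, for each sample $S$, a function
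$\gap_S:\cU\to[0,\infty)$ which attains the value $0$ and does not depend on the order of $S$, such
that the following hold.
\begin{enumerate}
\item Replacing an entry of $S$ changes $\gap_S(h)$ by at most $2$. Appending an entry increases it
by at most $1$.
\item At most $N$ hypotheses $h\in\cU$ have $\gap_S(h)<2k$.
\item If $S$ is realizable and $\gap_S(h)<2k$, then $\err_S(h)\le 2e(d+1)k$.
\end{enumerate}
\end{theorem}

\subsection{The Classes $\cH_r$}

\begin{definition}[Consensus]
Let $F$ be a finite set of at least two hypotheses. A hypothesis $g$ is a \emph{consensus} of $F$
if at every $x\in X$, fewer than $|F|/(d+1)$ members of $F$ disagree with $g$. Put
\[
\cH_0=\cH,\qquad
\cH_{r+1}=\{g : g\text{ is a consensus of some } F\subseteq\cH_r\}.
\]
\end{definition}

\begin{lemma}\label{lem:exists}
If $G$ is a finite class with $\Ldim(G)\le d$ and $|G|>(d+1)^d$, then some subset of $G$ has a
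consensus.
\end{lemma}
\begin{proof}
Suppose not. Then every $F\subseteq G$ with $|F|\ge2$ has a point at which each label is given by
at least $|F|/(d+1)$ of its members, since otherwise its majority vote would be a consensus. Split
$G$ according to the label of such a point, split both parts in the same way, and continue. After
$j\le d$ rounds every part has more than $(d+1)^{d-j}\ge1$ members, so it can be split again into
two nonempty parts. Thus $G$ shatters a tree of depth $d+1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:drop}
$\Ldim(\cH_r)\le d-r$ for $0\le r\le d+1$. In particular, $\cH_r=\emptyset$ for all $r>d$.
\end{lemma}
\begin{proof}
Let $g$ be a consensus of $F$. Since $|F|\ge2$, some member of $F$ disagrees with $g$ somewhere,
and so $|F|/(d+1)>1$. Given at most $d$ points, the number of members that agree with $g$ on all of
them is at least $|F|-d|F|/(d+1)=|F|/(d+1)$, and hence at least two.

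We now induct on $r$, the case $r=0$ being given. Let $r\le d$ and suppose that $\cH_{r+1}$
shatters a tree of depth $d-r$. By the previous paragraph, each path is consistent with two
distinct members of $\cH_r$. Label its leaf by a point where these two differ, and give that node
two children. The new tree has depth $d-r+1$ and is shattered by $\cH_r$, contradicting the
induction hypothesis.
\end{proof}

\subsection{The Regularized Error}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\cU=\cH_0\cup\dots\cup\cH_d$, and let $\rank(h)$ be the largest $r$ with $h\in\cH_r$. With
$\theta=d/(d+1)$, define
\[
\cost_S(h)=\theta^{\rank(h)}\err_S(h)-2k\cdot\rank(h),
\qquad
\gap_S(h)=\cost_S(h)-\min_{g\in\cU}\cost_S(g).
\]
The minimum exists because $\cost_S$ takes finitely many values.

\emph{Item 1.} Replacing an entry changes every cost, and so also the minimum, by at most $1$.
Appending an entry raises every cost by an amount in $[0,1]$.

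\emph{Item 2.} Suppose that more than $N$ hypotheses have gap below $2k$. Then $(d+1)^d+1$ of them
have the same rank $r$. By Lemmas~\ref{lem:exists} and~\ref{lem:drop}, some set $F$ of these has a
consensus $g$, and $g\in\cH_{r+1}\subseteq\cU$. Every mistake of $g$ on $S$ is shared by at least a
$\theta$ fraction of $F$. By averaging, some $f\in F$ has $\err_S(f)\ge\theta\err_S(g)$. As
$\rank(g)\ge r+1$,
\[
\cost_S(g)\le\theta^{r+1}\err_S(g)-2k(r+1)\le\theta^r\err_S(f)-2k(r+1)=\cost_S(f)-2k.
\]
Hence $\gap_S(f)\ge2k$, a contradiction.

\emph{Item 3.} A member of $\cH$ with no mistakes has cost at most $0$, so $\cost_S(h)<2k$. Since
$\rank(h)\le d$, this gives $\theta^d\err_S(h)<2k(d+1)$. Finally, $\theta^{-d}=(1+1/d)^d\le e$.
\end{proof}

\section{Few Near-Minimizers Imply Private Learning}\label{sec:private}

\subsection{The Learner}

\begin{tcolorbox}
\begin{center}{\bf Algorithm $\cA$}\end{center}
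Set $k=2+\bigl\lceil\frac4\eps\ln\frac{3N}{\beta\delta}\bigr\rceil$ and
$n=\lceil15(d+1)k/\alpha\rceil$, and take $\cU$ and $\gap$ from Theorem~\ref{thm:few}.
On a sample $S$ of length $n$:
\begin{enumerate}
\item Let $L_S=\{h\in\cU:\gap_S(h)<k\}$.
\item Output $h\in L_S$ with probability proportional to $w_S(h)=e^{-\eps\gap_S(h)/4}$.
\end{enumerate}
\end{tcolorbox}

The list $L_S$ has at most $N$ members, and one of them has weight $1$. So $\cA$ is well defined on
every input. Below, ``Item'' refers to Theorem~\ref{thm:few}.

\subsection{Privacy}

\begin{lemma}\label{lem:privacy}
$\cA$ is $(\eps,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Let $S,S'$ be neighbors, and write $w_S(E)=\sum_{h\in E\cap L_S}w_S(h)$. By Item~1, if
$h\in L_S\cap L_{S'}$ then $w_S(h)\le e^{\eps/2}w_{S'}(h)$. If $h\in L_S\setminus L_{S'}$ then
$\gap_S(h)\ge k-2$, and so $w_S(h)\le\delta/(3N)$. Since $|L_S|\le N$, every set $E$ satisfies
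\[
w_S(E)\le e^{\eps/2}w_{S'}(E)+\delta/3.
\]
Let $Z=w_S(\cU)$ and $Z'=w_{S'}(\cU)$; both are at least $1$. Exchanging $S$ with $S'$ and taking
$E=\cU$ gives $Z'/Z\le e^{\eps/2}+\delta/3$. So, with $p'=\Pr[\cA(S')\in E]=w_{S'}(E)/Z'$,
\[
\Pr[\cA(S)\in E]=\frac{w_S(E)}{Z}
\le e^{\eps/2}p'\,\frac{Z'}{Z}+\frac\delta3
\le e^\eps p'+(e^{\eps/2}+1)\frac\delta3
\le e^\eps p'+\delta. \qedhere
\]
\end{proof}

\subsection{Generalization}

\begin{lemma}\label{lem:gen}
Let $\cD$ be realizable and $S\sim\cD^n$. The probability $p$ that some $h\in L_S$ has
$\loss_\cD(h)>\alpha$ is at most $\beta$.
\end{lemma}
\begin{proof}
Draw $T\sim\cD^k$ independently of $S$. Let $B$ be the event that some $h\in\cU$ with
$\gap_{S\circ T}(h)<2k$ errs on all $k$ entries of $T$. We bound $\Pr[B]$ from both sides.

By Item~1, every $h\in L_S$ has $\gap_{S\circ T}(h)<2k$, whatever $T$ is. Given $S$, a member of
$L_S$ with loss above $\alpha$ errs on all of $T$ with probability at least $\alpha^k$. Hence
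$\Pr[B]\ge p\,\alpha^k$.

Next, generate $S\circ T$ by drawing $W\sim\cD^{n+k}$ and permuting it uniformly at random. Fix
$W$, which is realizable with probability $1$. The set of hypotheses with $\gap_{S\circ T}<2k$ does
not depend on the permutation. By Items~2 and~3 it has at most $N$ members, and each makes some
number $m\le2e(d+1)k$ of mistakes on $W$. The probability that the last $k$ positions all hold
mistakes of a given member is
\[
\binom mk\Big/\binom{n+k}k\le\Bigl(\frac m{n+k}\Bigr)^k\le\Bigl(\frac\alpha e\Bigr)^k,
\]
by the choice of $n$ and because $2e^2<15$. Hence $\Pr[B]\le N(\alpha/e)^k$, and so
$p\le Ne^{-k}\le\beta$.
\end{proof}

\section{Wrapping up}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm $\cA$ is private by Lemma~\ref{lem:privacy}. Its output always lies in $L_S$, so by
Lemma~\ref{lem:gen} the output has loss at most $\alpha$ with probability at least $1-\beta$. Since
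$\ln N=(d+1)\ln(d+1)$, the number of examples is
\[
n=\Bigl\lceil\frac{15(d+1)k}\alpha\Bigr\rceil
=O\left(\frac{d^2\log(d+1)+d\log(1/\beta\delta)}{\alpha\eps}\right).
\]
This is $O_d(\log(1/\beta\delta)/\alpha\eps)$ because $\beta<1/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The proof leaves two natural questions.
\begin{enumerate}
\item {\bf A Single Bound.} Is $O(d\log(d/\beta\delta)/\alpha\eps)$ achievable by an equally short
argument? Our extra factor of $d$ comes from paying a bonus of order $(\log N)/\eps$ at each of the
$d$ ranks.
\item {\bf Proper Learning.} Our learner outputs an iterated majority vote of members of $\cH$.
Private learners whose output lies in $\cH$ are known~\cite{GGKM21}. Can one be obtained as
directly?
\end{enumerate}

\appendix
\section{The Coefficient of $\log(1/\delta)$}\label{app:lower}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It only justifies the footnote in
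Section~\ref{sec:results}, and we claim no novelty for it. Lines over finite fields were used for
privacy lower bounds in~\cite{FX15}, and independent copies of them in~\cite{DS26a,YDL26}. The
distribution below is taken from~\cite{YDL26}.

\begin{proposition}
For every integer $m\ge1$ and every $\delta\in(0,1)$ there is a class of Littlestone dimension at
most $2m$ for which any $(1,\delta)$-differentially-private learner with $\alpha=\beta=1/16$ needs
$n\ge\frac m4\ln\frac1{20\delta}$ examples.
\end{proposition}
\begin{proof}
Take a prime $q\ge1/\delta$ and $X=[m]\times\mathbb F_q^2$. Each tuple
$\ell=(\ell_1,\dots,\ell_m)$ of affine functions $\mathbb F_q\to\mathbb F_q$ defines a concept,
which labels $(i,x,y)$ by $+1$ exactly when $y=\ell_i(x)$. Two positive points in plane $i$
determine $\ell_i$. An online learner that predicts $-1$ on new points of a plane until it has seen
two such points makes at most $2m$ mistakes. A shattered tree forces as many mistakes as its depth,
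so the Littlestone dimension is at most $2m$.

Let $\cD_\ell$ choose $i$ and $x$ uniformly and return $((i,x,\ell_i(x)),+1)$ or
$((i,x,\ell_i(x)+1),-1)$ with equal probability. Let $\loss_i$ be the loss conditioned on plane
$i$. For fixed $h$ and uniform $\ell_i$, the value $\loss_i(h)$ is an average of $q$ pairwise
independent $[0,1]$-valued variables of mean $1/2$. Chebyshev's inequality gives
$\Pr[\loss_i(h)\le1/4]\le4/q\le4\delta$.

Let $\cA$ be a learner as in the statement. Draw $\ell$ and $i$ uniformly and $S\sim\cD_\ell^n$.
The expectation of $\loss_i(\cA(S))$ is at most $1/8$, and the expected number of entries of $S$ in
plane $i$ is $n/m$. By Markov's inequality, with probability at least $1/4$ we have both
$\loss_i(\cA(S))\le1/4$ and at most $s=4n/m$ such entries. Form $S'$ by replacing all entries in
plane $i$ with a fixed example. Given $i$, the sample $S'$ is independent of $\ell_i$, so
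$\Pr[\loss_i(\cA(S'))\le1/4]\le4\delta$. When at most $s$ entries are replaced, applying privacy
once per entry gives $\Pr[\cA(S)\in E]\le e^s(\Pr[\cA(S')\in E]+\delta)$ for every $E$. Averaging
over $\ell$, $i$ and $S$ yields $1/4\le5\delta e^s$, which is the claim.
\end{proof}

Fixing a large $m$ and letting $\delta\to0$ rules out every bound of the form
$C\cdot(f(d)+\log(1/\beta\delta))/\alpha\eps$ with an absolute constant $C$, whatever the
function $f$.

\begin{thebibliography}{KLNRS11}

\bibitem[ALMM19]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran.
Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[BLM20]{BLM20}
M.~Bun, R.~Livni, and S.~Moran.
An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
Corrected version: arXiv:2003.00563.

\bibitem[BNS13]{BNS13}
A.~Beimel, K.~Nissim, and U.~Stemmer.
Private learning and sanitization: Pure vs.\ approximate differential privacy.
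In \emph{APPROX-RANDOM}, 2013.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[CHS14]{CHS14}
K.~Chaudhuri, D.~Hsu, and S.~Song.
The large margin mechanism for differentially private maximization. In \emph{NIPS}, 2014.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DS26a]{DS26a}
P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.

\bibitem[DS26b]{DS26b}
P.~Dharangutte and A.~Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.

\bibitem[FX15]{FX15}
V.~Feldman and D.~Xiao.
Sample complexity bounds on differentially private learning via communication complexity.
\emph{SIAM Journal on Computing}, 44(6), 2015.

\bibitem[GGKM21]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
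Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[HLW94]{HLW94}
D.~Haussler, N.~Littlestone, and M.~Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2), 1994.

\bibitem[KLNRS11]{KLNRS11}
S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2, 1988.

\bibitem[Lyu26]{Lyu26}
X.~Lyu. Private learning of Littlestone classes, revisited. In \emph{STOC}, 2026. arXiv:2510.00076.

\bibitem[MMM25]{MMM25}
M.~Malliaris, O.~Medrano Mart\'in del Campo, and S.~Moran.
Epsilon-saturation for stable graphs and Littlestone classes. arXiv:2508.21807.

\bibitem[MS14]{MS14}
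M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs.
\emph{Transactions of the AMS}, 366, 2014.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[MY26]{MY26}
S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

\bibitem[YDL26]{YDL26}
H.~Yu, B.~Deng, and X.~Liu.
Neighborhood growth and the sample complexity of differentially private learning.
arXiv:2612.50893.

\bibitem[Zhi17]{Zhi17}
N.~Zhivotovskiy. Optimal learning via local entropies and sample compression. In \emph{COLT}, 2017.

\end{thebibliography}
\end{document}
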